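# A Sharp Growth Condition for the Convergence of Weighted Monte Carlo Prices in the Black–Scholes Model

Claude

*Autonomous unpublished manuscript*

Weighted Monte Carlo calibrates a simulation by giving its paths weights that minimize $\sum_i h(\omega_i)$ subject to pricing constraints. Glasserman and Yu (2005) identify the limit of the resulting estimator when the population equations for the Lagrange multipliers are solvable. We determine which objectives give a limit without that hypothesis, for Black–Scholes paths, nonnegative weights, and calibration to forwards and finitely many European options. For a strictly convex, differentiable $h$, let
$$\kappa(h)=\liminf_{w\to\infty}\frac{\log(h'(w)-h'(1))}{\sqrt{2\log w}}.$$
Fix a volatility $\sigma$ and a horizon $T$. The estimated prices of all piecewise linear payoffs on the calibration dates converge, for all dates up to $T$ and all arbitrage-free market data, if and only if $\kappa(h)\ge\sigma\sqrt T$. Entropy and empirical likelihood have $\kappa(h)=0$ and fail at every horizon. Below the threshold, for suitable dates and an open set of option prices approaching the model prices, the limit points of the estimated price of a forward-start option almost surely fill an explicit interval. Under a regularity condition on $h$, this price converges in distribution to a random variable determined by a convex program on a Poisson process.

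*Subject classifications:* simulation: statistical analysis; finance: asset pricing; probability: extreme values.

## 1. Introduction

A simulation estimate is expected to settle down as replications are added. This paper shows that a standard method of calibrating simulations can lack this property in the Black–Scholes model, and it identifies the versions of the method that have it.

The method is the *weighted Monte Carlo* (WMC) technique of Avellaneda et al. (2001). Paths are drawn from a model and then reweighted so that liquid securities receive their market prices. Among the weights that achieve this, one takes the minimizer of a convex objective, usually entropy. The same weights then price other contracts. Elices and Giménez (2011), for example, apply the method to cliquets, whose payoffs depend on returns between future dates.

Glasserman and Yu (2005) call this the biased case of WMC. Their Theorem 2 gives convergence to a constant for general smooth convex objectives. It rests on their Condition (B), which requires the population version of the calibration equations to have a solution. They observe that their results give no reason to favor any particular objective. We ask how far the convergence statement survives without Condition (B), and the answer supplies such a reason.

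It is known that the population problem may have no solution. Csiszár (1984) shows that entropy-minimizing sequences can converge to a measure that violates the constraints, and Léonard (2010) describes the missing part through singular linear forms. Dey and Juneja (2012) point out the difficulty for lognormal and other fat-tailed models and propose power objectives. For the sampled entropy problem, Jourdain and Nguyen (2001) prove weak convergence of the weighted empirical measure to Csiszár's generalized solution, which settles bounded continuous payoffs. For empirical likelihood with misspecified unbounded constraints, Schennach (2007) shows that the root-$n$ rate can be lost. Ghosh and Chaudhuri (2019) show that, with one constraint, an extreme observation receives an exceptional weight. These results do not decide whether the estimate of an unbounded payoff converges under several constraints, or for which objectives it does.

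We prove three results for Black–Scholes paths calibrated with nonnegative weights to forwards and European options.

First, if the objective grows fast enough, estimated prices of piecewise linear payoffs on the calibration dates converge almost surely for all arbitrage-free market data. The critical growth is about $w\exp(\sigma\sqrt{2T\log w})$, which lies between $w\log w$ and every power $w^{1+\epsilon}$.

Second, *every* strictly convex differentiable objective below this threshold fails, however irregular its growth. Two forwards and one put suffice, and the market may itself be a Black–Scholes model with a slightly higher volatility. The estimated price of a forward-start option then approaches every point of an interval infinitely often. This happens although the calibration is exact for all large sample sizes and all the payoffs have finite moments of every order.

Third, for regular objectives in these examples, we find the limit in distribution. For entropy and empirical likelihood with two dates, we give it in closed form. The concentration of weight on a few paths that underlies the last two results resembles the frozen phase of Derrida's (1981) random energy model; see also Ben Arous et al. (2005). Here the multipliers are determined by the sample, and controlling them is the main part of the proof.

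Section 2 sets up the problem. Section 3 treats objectives above the threshold and §4 those below it. Section 5 discusses the scope of the results. Appendix A proves the theorems, and Appendix B proves two lemmas on the multipliers.

## 2. Calibrated Estimators

### 2.1. Formulation

The discounted asset price is $S(t)=\exp(\sigma W(t)-\sigma^2t/2)$, with $W$ a standard Brownian motion and $\sigma>0$. Fix dates $0<t_1<\dots<t_m$, $m\ge2$, and write
$$S^l=S(t_l),\qquad S=(S^1,\dots,S^m),\qquad s_l=\sigma\sqrt{t_l},\qquad R=S/S^1 .$$
Superscripts on $S$ and $R$ index dates. The vector $R$ is independent of $S^1$ and has a positive density on $\{1\}\times(0,\infty)^{m-1}$.

Let $B$ be the vector of put payoffs $(K-S^l)^+$ for finitely many distinct pairs $(l,K)$ with $K>0$. The controls and their market prices are
$$Z=(1,B,S),\qquad c=(1,c_B,1,\dots,1).$$
Calls are covered through put-call parity. The components of $Z$ are linearly independent random variables. We call $c$ *arbitrage-free* if $v^\top c>0$ whenever $v\ne0$ and $v^\top Z\ge0$ almost surely. Equivalently, $c$ is interior to the convex cone generated by the support of $Z$.

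An *objective* is a function $h$ that is finite, strictly convex, and differentiable on $(0,\infty)$, with $h(0)=h(0+)\le\infty$. Adding an affine function to $h$ does not change the optimal weights, so we normalize $h(1)=h'(1)=0$. Given independent replications $(Z_i,Y_i)$ of the controls and a payoff $Y$, the weights solve
$$\min_{\omega_1,\dots,\omega_n\ge0}\ \sum_{i=1}^nh(\omega_i)\quad\text{subject to}\quad\frac1n\sum_{i=1}^n\omega_iZ_i=c. \tag{1}$$
The WMC estimator is $\hat Y_n=n^{-1}\sum_i\omega_iY_i$. We set it to zero if (1) has no feasible point with a finite objective value.

Let $L=h'(\infty)\in(0,\infty]$ and $h^*(t)=\sup_{w\ge0}\{tw-h(w)\}$. On $(-\infty,L)$, the function $h^*$ has a continuous nondecreasing derivative $H$. This derivative is the inverse of $h'$ on $(h'(0+),L)$ and is zero below that interval. The population and sample dual functions are
$$D(z)=\mathsf E[h^*(z^\top Z)]-z^\top c,\qquad D_n(z)=\frac1n\sum_{i=1}^nh^*(z^\top Z_i)-z^\top c .$$
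The following consequence of standard convex analysis is proved in Appendix B.

**Lemma 1.** *Let $c$ be arbitrage-free. Then $\arg\min D$ is nonempty and compact. Almost surely, for all large $n$, problem* (1) *has a unique solution*
$$\omega_i=H(z_n^\top Z_i)=H(\lambda_n+\mu_n^\top B_i+\theta_n^\top S_i), \tag{2}$$
*where $z_n=(\lambda_n,\mu_n,\theta_n)$ minimizes $D_n$. Moreover, almost surely, $\operatorname{dist}(z_n,\arg\min D)\to0$ and $n^{-1}\sum_ih(\omega_i)\to-\min D$.*

We also use the fact that the price at any one date can dominate the others.

**Lemma 2.** *For each $l$ and each $\eta>0$ there is $c_0>0$ such that, for all large $x$,*
$$P(S^l\ge x,\ S^{l'}\le\eta S^l\text{ for all }l'\ne l)\ge c_0P(S^l\ge x).$$

**Proof.** Given $\log S^l=y$, the variable $\log(S^{l'}/S^l)$ with $l'<l$ is normal with fixed variance and mean $-(1-t_{l'}/t_l)y$. This mean tends to $-\infty$ as $y\to\infty$. The ratios with $l'>l$ are independent of $(S^1,\dots,S^l)$ and have a positive joint density. □

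### 2.2. Growth of the Objective

With our normalization, the growth index is
$$\kappa(h)=\liminf_{w\to\infty}\frac{\log h'(w)}{\sqrt{2\log w}}\in[0,\infty].$$

*Entropy.* Here $h'(w)=\log w$, so $\kappa(h)=0$.

*Empirical likelihood.* Here $h'(w)=1-1/w$, so again $\kappa(h)=0$.

*Powers.* If $h'(w)=w^\epsilon-1$ with $\epsilon>0$, then $\kappa(h)=\infty$. This includes the quadratic objective restricted to nonnegative weights.

*Intermediate objectives.* If $h'(w)=\exp(\kappa\sqrt{2\log w})$ for large $w$, with $\kappa>0$, then $\kappa(h)=\kappa$.

## 3. Convergence Above the Threshold

We consider payoffs for which there are constants $\gamma$ and $C$ with
$$|Y-\gamma S^m|\le C(1+S^1+\dots+S^{m-1}). \tag{3}$$
By a *piecewise linear* payoff we mean a continuous function of $S$ with finitely many affine pieces. Such a function is Lipschitz and eventually affine along the last coordinate axis, so it satisfies (3). Forward-start options and discretely monitored Asian and lookback options are examples.

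**Theorem 1.** *Suppose that $\kappa(h)>s_{m-1}$, $c$ is arbitrage-free, and $Y$ satisfies* (3). *Then $\omega^*=H(z^\top Z)$ is the same for all minimizers $z$ of $D$, and almost surely*
$$\hat Y_n\to\gamma+\mathsf E[\omega^*(Y-\gamma S^m)],$$
*which is finite.*

The theorem does not require the population equations $\mathsf E[H(z^\top Z)Z]=c$ to be solvable. Its growth condition involves the next-to-last date. Any part of the last forward price that $\omega^*$ fails to reproduce enters the limit through the slope $\gamma$.

## 4. Failure of Convergence Below the Threshold

### 4.1. Calibrations with a Deficit

The next condition says that fitting the puts alone leaves all forward prices too low.

**Condition (C).** There are $\lambda$ and $\mu$ with $\operatorname{ess\,sup}(\lambda+\mu^\top B)<L$ such that $\omega^*=H(\lambda+\mu^\top B)$ is almost surely positive,
$$\mathsf E[\omega^*]=1,\qquad\mathsf E[\omega^*B]=c_B,\qquad\Delta_l:=1-\mathsf E[\omega^*S^l]>0,\quad l=1,\dots,m.$$

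We call $\Delta=(\Delta_1,\dots,\Delta_m)$ the *deficit*.

**Proposition 1.** *For every objective and every nonempty collection of puts, Condition* (C) *holds on an open set of price vectors $c_B$ whose closure contains the model prices $\mathsf E[B]$.*

**Proof.** Near zero, $H$ is continuous and strictly increasing, with $H(0)=1$. For each small $\mu$ with positive components, there is therefore a unique $\lambda$ near zero with $\mathsf E[\omega^*]=1$, and it depends continuously on $\mu$.

The map $\mu\mapsto\mathsf E[\omega^*B]$ is continuous and tends to $\mathsf E[B]$ as $\mu\to0$. It is injective by the argument in Lemma 1 of Glasserman and Yu (2005): if $t=\lambda+\mu^\top B$ and $t'=\lambda'+\mu'^\top B$ give the same prices, then $\mathsf E[(H(t)-H(t'))(t-t')]=0$, so $t=t'$. Its image is open by invariance of domain.

Under the measure $S^l\,dP$, the vector $S$ has the law that $(S^{l'}e^{\sigma^2\min(t_l,t_{l'})})_{l'}$ has under $P$. This scaling lowers every put payoff, strictly when the payoff is positive. Hence $\mathsf E[\omega^*S^l]<\mathsf E[\omega^*]=1$. □

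**Lemma 3.** *Suppose that $\kappa(h)<s_1$ and Condition* (C) *holds. Then $c$ is arbitrage-free and $(\lambda,\mu,0)$ is the unique minimizer of $D$. In particular, $z_n\to(\lambda,\mu,0)$ almost surely.*

The proof is in Appendix B. A solution of the population equations would minimize $D$, and $(\lambda,\mu,0)$ is not a solution. Thus Condition (B) of Glasserman and Yu fails, although the sample problem is eventually feasible and its multipliers converge.

### 4.2. General Convex Objective

**Theorem 2.** *Suppose that $\kappa(h)<s_1$ and Condition* (C) *holds. Let $Y=(kS^1-S^l)^+$ be a forward-start put, with $k>0$ and $l\ge2$. Almost surely, the set of limit points of $\hat Y_n$ is the interval*
$$\big[\,\mathsf E[\omega^*Y]+(k\Delta_1-\Delta_l)^+,\ \ \mathsf E[\omega^*Y]+k\Delta_1\,\big], \tag{4}$$
*of length $\min(k\Delta_1,\Delta_l)>0$. The sequence $\hat Y_n$ does not converge in probability.*

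The proof shows that, along suitable sample sizes, the deficit $\Delta_1$ is carried by the few paths with the largest values of $S^1$. The later returns of these paths enter the price without being averaged. Together with Theorem 1, this yields an exact criterion.

**Corollary 1.** *Fix $\sigma>0$, $T>0$, and an objective $h$. The following are equivalent.*

(a) *$\kappa(h)\ge\sigma\sqrt T$.*

(b) *For all dates with $t_m\le T$, all collections of puts, all arbitrage-free $c$, and all piecewise linear payoffs, $\hat Y_n$ converges almost surely to a constant.*

(c) *For all arbitrage-free calibrations with two dates $t_1<t_2\le T$ and one put, the estimator for $Y=(S^1-S^2)^+$ converges in probability.*

**Proof.** Because $t_{m-1}<T$, Theorem 1 shows that (a) implies (b). Statement (c) is a consequence of (b). If (a) fails, choose $t_1<t_2=T$ with $\kappa(h)<\sigma\sqrt{t_1}$. Proposition 1, Lemma 3, and Theorem 2 then contradict (c). □

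**Example 1 (A Higher Implied Volatility).** Take the entropy objective, two dates, and one put $B=(K-S^1)^+$. Suppose that the market prices the put at any implied volatility above $\sigma$, so that $\mathsf E[B]<c_B<K$. With $\omega^*=e^{\mu B}/\mathsf E[e^{\mu B}]$, the price $\mathsf E[\omega^*B]$ increases from $\mathsf E[B]$ to $K$ as $\mu$ runs over $(0,\infty)$. The last step in the proof of Proposition 1 then gives Condition (C). Since $\omega^*$ depends only on $S^1$, we have $\Delta_2=\Delta_1$.

For $Y=(S^1-S^2)^+$, the interval (4) is
$$\big[(1-\Delta_1)\mathsf E[Y],\ (1-\Delta_1)\mathsf E[Y]+\Delta_1\big].$$
The weight $\omega^*$ is nonincreasing in $S^1$, and $S^1+B=\max(S^1,K)$ is nondecreasing. Hence $\mathsf E[\omega^*(S^1+B)]\le1+\mathsf E[B]$, which says that
$$\Delta_1\ge c_B-\mathsf E[B].$$
The range of oscillation is thus at least as large as the pricing error that the calibration was meant to remove.

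For $0<\epsilon<K$, we also have $\mathsf E[\omega^*S^1]\le\epsilon+e^{\mu(K-\epsilon)}/\mathsf E[e^{\mu B}]$, and the last term vanishes as $\mu\to\infty$. As the implied volatility grows, the interval therefore tends to $[0,1]$, the full range allowed by $0\le Y\le S^1$.

### 4.3. The Limit in Distribution

Suppose now that $h$ is twice continuously differentiable for large $w$ and that
$$\lim_{w\to\infty}\sqrt{2\log w}\;\frac{wh''(w)}{h'(w)}=\kappa<s_1. \tag{5}$$
Then $\kappa(h)=\kappa$. Entropy and empirical likelihood satisfy (5) with $\kappa=0$. Put $\tau=\kappa/s_1\in[0,1)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $R_1,R_2,\dots$ be independent copies of $R$, independent of the process. Consider the program
$$\begin{gathered}\min_{a_j\ge0}\ \sum_{j\ge1}a_j(\log\Gamma_j+\tau\log a_j)\\ \text{subject to}\quad\sum_ja_j=\Delta_1,\qquad\sum_ja_jR_j^l\le\Delta_l,\quad l=2,\dots,m,\end{gathered} \tag{6}$$
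with $0\log0=0$.

**Theorem 3.** *Suppose that* (5) *and Condition* (C) *hold. Almost surely,* (6) *has a unique solution $(a_j)$, and if $\tau=0$ at most $m$ of its entries are nonzero. If $Y=S^1f(R)$ with $f$ bounded and continuous, then*
$$\hat Y_n\Rightarrow\mathsf E[\omega^*Y]+\sum_ja_jf(R_j). \tag{7}$$
*For the forward-start put in Theorem* 2, *the support of the limit is the interval* (4).

For $\tau>0$, dropping the inequality constraints in (6) would give weights proportional to $\Gamma_j^{-1/\tau}$, which is the Poisson–Dirichlet law (Pitman and Yor 1997). The solution of (6) is the entropy projection of those weights onto the constraints. For $\tau=0$ the program is linear, and with two dates its solution has an explicit law.

**Corollary 2.** *In Theorem* 3, *let $m=2$ and $\tau=0$. Identify $R$ with $S^2/S^1$, let $F$ be its law, and put $\rho=\Delta_2/\Delta_1$. Then $\Xi=\sum_ja_jf(R_j)/\Delta_1$ satisfies, for bounded measurable $\phi$,*
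$$\mathsf E[\phi(\Xi)]=\int_{r\le\rho}\phi(f(r))\,F(dr)+\iint_{r<\rho<r'}\phi\!\left(\frac{(r'-\rho)f(r)+(\rho-r)f(r')}{r'-r}\right)\pi(r,r')\,F(dr)F(dr'),$$
*where*
$$\pi(r,r')=(r'-r)\int_0^\infty\frac{e^{-\beta(r+r')}}{(\mathsf E[e^{-\beta R}])^2}\,d\beta .$$

## 5. Concluding Remarks

For the calibrations studied here, the convergence conclusion of Glasserman and Yu (2005) holds without their solvability hypothesis, over a whole horizon $T$, exactly when $\kappa(h)\ge\sigma\sqrt T$. Every superlinear power objective with nonnegative weights meets this requirement. Entropy and empirical likelihood do not. In the setting of Theorem 3, even the average of many large batches targets the mean of (7), which includes a contribution from the extreme paths.

The results are asymptotic. We give no bound on the number of paths at which the oscillation becomes visible, and at low volatility that number may be very large. Corollary 1 covers every objective, but for a fixed set of dates the theorems leave open the range $s_1\le\kappa(h)\le s_{m-1}$, which is a single value when $m=2$. We have not treated additional martingale constraints such as those of Elices and Giménez (2011).

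## Appendix A. Proofs of the Theorems

The letters $C$ and $c_0$ denote positive constants that may change from line to line, and $|\cdot|$ is the $\ell_1$ norm.

**Proof of Theorem 1.** Because $\kappa(h)>0$, we have $L=\infty$. If $z$ and $z'$ minimize $D$, then almost surely $h^*$ is affine between $z^\top Z$ and $z'^\top Z$, so $H(z^\top Z)=H(z'^\top Z)$. By continuity, these are the same function of $S$. Lemma 1 therefore gives, for each $r<\infty$,
$$\max_{i\le n:\,|S_i|\le r}|\omega_i-\omega_i^*|\to0\quad\text{almost surely.} \tag{8}$$

Choose $\kappa'\in(s_{m-1},\kappa(h))$. For large $t$,
$$h^*(t)\le tH(t)\le t\exp\big((\log t)^2/(2\kappa'^2)\big).$$
For $l<m$, the variance of $\log S^l$ is less than $\kappa'^2$. Hence $U=1+S^1+\dots+S^{m-1}$ satisfies $\mathsf E[h^*(\alpha U)]<\infty$ for every $\alpha>0$. Using $\alpha\omega U\le h(\omega)+h^*(\alpha U)$, $h\ge0$, and Lemma 1, we get
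$$\limsup_n\frac1n\sum_i\omega_iU_i\mathbf 1\{|S_i|>r\}\le\frac{-\min D+\mathsf E[h^*(\alpha U);|S|>r]}{\alpha}.$$
The case $r=0$, combined with (8), shows that $\mathsf E[\omega^*U]<\infty$. Letting $r\to\infty$ and then $\alpha\to\infty$ shows that the left side vanishes as $r\to\infty$. By (3), (8), and the strong law,
$$\frac1n\sum_i\omega_i(Y_i-\gamma S_i^m)\to\mathsf E[\omega^*(Y-\gamma S^m)].$$
The constraint $n^{-1}\sum_i\omega_iS_i^m=1$ completes the proof. □

**Proof of Theorem 2.** Fix $\Lambda$ with $\operatorname{ess\,sup}(\lambda+\mu^\top B)<\Lambda<L$, and fix $w_0>\max\{1,H(\Lambda)\}$. Call path $i$ *heavy* if $\omega_i>w_0$, and let $\mathcal H$ be the set of heavy paths.

By Lemma 3, (8) holds here too. For each $r$, eventually no path with $|S_i|\le r$ is heavy. The weights outside $\mathcal H$ are bounded, so for every integrable function $Y$ of $S$,
$$\frac1n\sum_{i\notin\mathcal H}\omega_iY_i\to\mathsf E[\omega^*Y]\quad\text{almost surely.} \tag{9}$$
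Put $a_i=\omega_iS_i^1/n$. The constraints and (9) give
$$\sum_{i\le n}a_iR_i=(1,\dots,1),\qquad\Delta^{(n)}:=\sum_{i\in\mathcal H}a_iR_i\to\Delta\quad\text{almost surely.} \tag{10}$$
The heavy paths contribute $\sum_{\mathcal H}a_i(k-R_i^l)^+$ to the price of the forward-start put. This lies between $(k\Delta^{(n)}_1-\Delta^{(n)}_l)^+$ and $k\Delta_1^{(n)}$, so all limit points belong to (4). To show that every point of (4) occurs, we study the heavy paths along a suitable sequence of sample sizes.

*Choice of sample sizes.* Write $s=s_1$ and $S_i^1=\exp(sN_i-s^2/2)$, with $N_i$ standard normal. Define $b=b_n$ by $P(N_1>b)=1/n$, and set
$$M=e^{sb-s^2/2},\qquad u_i=b-N_i,\qquad G_i=-bu_i,\qquad x_i=S_i^1/M=e^{-su_i}.$$
Let $(j)$ denote the path with the $j$th largest value of $S^1$. We use the following classical facts, where $\varphi$ is the normal density (Leadbetter et al. 1983):
$$b=\sqrt{2\log n}+o(1),\qquad n\varphi(b)\sim b,\qquad(G_{(j)})_{j\ge1}\Rightarrow(-\log\Gamma_j)_{j\ge1}.$$
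The $R_{(j)}$ are independent copies of $R$, independent of the $G_i$.

Fix $\kappa'\in(\kappa(h),s)$ and put $p=s/\kappa'>1$. The function
$$\psi(w)=\log(h'(w)-\Lambda)-\kappa'\sqrt{2\log w},\qquad w\ge w_0,$$
is continuous and has lower limit $-\infty$. Hence there are arbitrarily large *records*, meaning points $w$ with $\psi(w)=\min_{[w_0,w]}\psi$. This device is a variant of Pólya peaks (Drasin and Shea 1972).

The sequence $n/M$ tends to infinity, and the ratios of its successive terms tend to 1. We can therefore choose a sequence of sample sizes $n\to\infty$ and records $w_n$ with
$$w_nM/n\to2. \tag{11}$$
Through Lemma 8, all limits are taken along any such sequence. Note that
$$\bar b:=\sqrt{2\log w_n}=b-s+o(1).$$

*Rescaled multipliers.* Put $d_i=\lambda_n+\mu_n^\top B_i$ and $A=h'(w_n)-\lambda_n$. By Lemma 3, we may work on an event of probability tending to one on which $\lambda_n$ and all the $d_i$ lie in $[-C,\Lambda]$. Since $h'(w_n)\ge h'(w_0)>\Lambda$, the ratios $A/(h'(w_n)-d_i)$ then lie in a fixed interval $[1/C_1,C_1]$. With $e_1$ the first unit vector, define $\xi_n$, $q_i$, and $y_i$ by
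$$\frac MA\theta_n=e_1+\frac sb\xi_n,\qquad q_i=\xi_n^\top R_i,\qquad y_i=\frac{\theta_n^\top S_i}{h'(w_n)-d_i}.$$
By (2), $y_i\le1$ if and only if $\omega_i\le w_n$. A heavy path has $\theta_n^\top S_i=h'(\omega_i)-d_i>0$. Consequently,
$$q_i>-b/s\quad\text{and}\quad0<y_i\le C_1x_i(1+sq_i/b)\qquad\text{if }i\in\mathcal H, \tag{12}$$
$$y_i=x_i(1+sq_i/b)\le e^{s(G_i+q_i)/b}\qquad\text{if }B_i=0. \tag{13}$$

For any fixed $\bar u$, with probability tending to one, (13) applies to all paths with $u_i\le\bar u$. Indeed, the expected number of these paths is $e^{O(b)}$. For one of them to have $B_i\ne0$, some component of $R_i$ must be below $e^{-sb+O(1)}$, which has probability at most $e^{-c_0b^2}$.

Define the nonincreasing function $g$ by $g(v)=\exp(-\bar bv+v^2/2)$ for $0\le v\le\bar b$ and $g(v)=0$ for $v>\bar b$.

**Lemma 4.** *For large $n$, if $i\in\mathcal H$ and $y_i\le e^{-\kappa'v}$ with $v\ge0$, then $\omega_i\le w_ng(v)$ and $a_i\le3x_ig(v)$.*

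**Proof.** We have $w_0<\omega_i\le w_n$ and $d_i\le\Lambda$. Since $w_n$ is a record,
$$y_i=\frac{h'(\omega_i)-d_i}{h'(w_n)-d_i}\ge\frac{h'(\omega_i)-\Lambda}{h'(w_n)-\Lambda}\ge\exp\big(-\kappa'(\bar b-\sqrt{2\log\omega_i})\big).$$
Thus $0<\sqrt{2\log\omega_i}\le\bar b-v$. Squaring gives the first bound, and (11) gives the second. □

**Lemma 5.** *For each $p'>1$ there are $C,c_0>0$ such that, for large $n$ and all $J\ge0$,*
$$\mathsf E\sum_{i\le n}x_i\,g(p'u_i)\mathbf 1\{u_i\ge J/b\}\le Ce^{-c_0J}.$$

**Proof.** The $u_i$ have intensity $n\varphi(b-u)\le2b\,e^{bu-u^2/2}$. After multiplication by $e^{-su}g(p'u)$, the exponent on $0\le u\le\bar b/p'$ is
$$(b-s-\bar b)u-(p'-1)u\Big(\bar b-\frac{p'+1}2u\Big)\le o(1)u-\frac{(p'-1)^2}{2p'}\bar bu\le-c_0bu.$$
Integrate over $u\ge J/b$. □

The next lemma needs no prior bound on $\xi_n$. Write $q^-=\max(-q,0)$ and
$$T_n(J,Q)=\sum_{i\in\mathcal H}a_i(1+q_i^-)\mathbf 1\{G_i\le-J,\ q_i\le Q\}.$$

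**Lemma 6.** *For every $Q\ge0$ and $\epsilon>0$, $\lim_{J\to\infty}\limsup_nP(T_n(J,Q)>\epsilon)=0$.*

**Proof.** Let $p'=(1+p)/2$. Since $\kappa'p'<s$, we can fix $\bar u>0$ with $2C_1e^{-su}\le e^{-\kappa'p'u}$ for $u\ge\bar u$.

Consider first the terms with $u_i>\bar u$. For large $n$, (12) gives $y_i\le2C_1x_i\le e^{-\kappa'p'u_i}$ and $q_i^-\le b/s$. By Lemmas 4 and 5, these terms sum to $O_p(be^{-c_0b\bar u})=o_p(1)$.

For the terms with $J/b\le u_i\le\bar u$, use (13) and $q_i\le Q-q_i^-$. If $(p-p')J\ge pQ$, then
$$-\frac{\log y_i}{\kappa'}\ge p\Big(u_i-\frac Qb+\frac{q_i^-}b\Big)\ge p'u_i+\frac{q_i^-}b=:v_i .$$
The $v_i$ are bounded by $p'\bar u+1/s$. On any bounded interval, $(\log g)'\le-b/2$ for large $n$. Lemma 4 thus gives
$$a_i(1+q_i^-)\le3x_ig(p'u_i)(1+q_i^-)e^{-q_i^-/2}\le Cx_ig(p'u_i).$$
Lemma 5 and Markov's inequality finish the proof. □

**Lemma 7.** *We have $\xi_n=O_p(1)$, and $(\xi_{n,l})^+=o_p(1)$ for $l\ge2$.*

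**Proof.** For fixed $j$, $x_{(j)}\to1$ in probability. The constraint on $S^1$ and (11) give $\omega_{(j)}\le n/S^1_{(j)}\le w_n$ with probability tending to one. Hence $y_{(j)}\le1$, and (13) yields
$$\xi_n^\top R_{(j)}\le-G_{(j)}+o_p(1). \tag{14}$$

We next obtain a bound in the opposite direction. Fix $J$ and consider a heavy path with $G_i>-J$. There are $O_p(1)$ such paths, and with probability tending to one all have $x_i\le2$ and $B_i=0$. If $q_i^->G_i^+$, apply (13) and Lemma 4 with $v=(q_i^--G_i^+)/b\le1/s$. Otherwise use $a_i\le1$. In both cases,
$$a_i\le Ce^{(G_i^+-q_i^-)/2}.$$
These paths therefore contribute $O_p(1)$ to $\sum_{\mathcal H}a_iq_i^-$. The remaining heavy paths contribute at most $T_n(J,0)$. By Lemma 6,
$$\xi_n^\top\Delta^{(n)}=\sum_{i\in\mathcal H}a_iq_i\ge-O_p(1). \tag{15}$$

Choose a nondegenerate simplex in $\{1\}\times(0,\infty)^{m-1}$ with $\Delta/\Delta_1$ in its relative interior. Take small neighborhoods $O_1,\dots,O_m$ of its vertices. Any vectors $r_l\in O_l$ then form a basis with uniformly bounded inverse. In this basis, every vector close to $\Delta$ has coefficients in a fixed compact subset of $(0,\infty)$.

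Let $r_l$ be the first of $R_{(1)},R_{(2)},\dots$ to lie in $O_l$. Its rank is $O_p(1)$, so (14) bounds each $\xi_n^\top r_l$ above by $O_p(1)$. By (10) and (15), each is also bounded below by $-O_p(1)$. Thus $\xi_n=O_p(1)$.

Finally, fix $l\ge2$ and $\eta>0$. We have
$$nP(S^l\ge b^2M)=n^{1-s^2/s_l^2+o(1)}\to\infty.$$
By Lemma 2, with probability tending to one some path has $S_i^l\ge b^2M$ and $S_i^{l'}\le\eta S_i^l$ for all $l'\ne l$. The constraint on $S^l$ forces $\omega_i\le w_n$, so $\theta_n^\top S_i\le C_1A$. This means that
$$S_i^1+\frac sb\xi_n^\top S_i\le C_1M.$$
Dividing by $S_i^l$ gives $\xi_{n,l}\le\eta|\xi_n|+C_1/(sb)$. Since $\eta$ is arbitrary, the second claim follows. □

**Lemma 8.** *Every subsequence has a further subsequence along which $(\xi_n,(G_{(j)},R_{(j)},a_{(j)})_{j\ge1})$ converges in distribution to some $(\xi,(G_j,R_j,a_j)_{j\ge1})$, where $G_j=-\log\Gamma_j$. Put*
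$$V_j=G_j+\xi^\top R_j,\qquad\delta=\Delta-\sum_ja_jR_j .$$
*Almost surely,*
$$V_j\le0,\qquad0\le a_j\le2e^{pV_j}\quad\text{for all }j, \tag{16}$$
$$\delta_1=0,\qquad\delta_l\ge0\ \text{ and }\ \xi_l\le0\ \text{ for }l\ge2,\qquad\xi^\top\delta=0. \tag{17}$$
*Along this subsequence,* (7) *holds with these $a_j$ for every bounded continuous $f$.*

**Proof.** Tightness in the product topology follows from Lemma 7 and $0\le a_i\le1$. By (13), $b(y_{(j)}-1)/s\Rightarrow V_j$ jointly with the other variables, and (14) gives $V_j\le0$. If path $(j)$ is heavy, apply the first bound of Lemma 4 with $v=-(\log y_{(j)})/\kappa'$, noting that $\bar bv\Rightarrow-pV_j$. If it is not heavy, then $a_{(j)}\le w_0S^1_{(j)}/n=o_p(1)$. With (11), this proves (16).

For fixed $J$, (10) gives the joint convergence
$$\delta^{(n)}(J):=\sum_{i\in\mathcal H,\ G_i\le-J}a_iR_i\ \Rightarrow\ \delta(J):=\Delta-\sum_{j:\,G_j>-J}a_jR_j .$$
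Thus $\delta(J)\ge0$, and $\delta(J)$ decreases to $\delta\ge0$ as $J\to\infty$. The first identity in (10) implies $\sum_ia_i|q_i|\le|\xi_n|$. Hence, for $Q>0$,
$$\delta_1^{(n)}(J)\le T_n(J,Q)+|\xi_n|/Q .$$
Letting $n$, then $J$, then $Q$ tend to infinity shows that $\delta_1=0$.

We also have $\xi_n^\top\delta^{(n)}(J)\ge-T_n(J,0)$, so $\xi^\top\delta\ge0$ by Lemma 6. Lemma 7 gives $\xi_l\le0$ for $l\ge2$, and therefore $\xi^\top\delta\le0$. This proves (17).

For $Y=S^1f(R)$, the heavy paths with $G_i\le-J$ contribute at most $\delta_1^{(n)}(J)\sup|f|$ in absolute value to $\hat Y_n$. Combining this with (9) and letting $J\to\infty$ gives (7). □

We now complete the proof of Theorem 2. Take a limit from Lemma 8 and put $\rho=\Delta/\Delta_1$. Fix $r\in\{1\}\times(0,\infty)^{m-1}$ with $r^{l'}<\rho_{l'}$ for all $l'\ge2$. For small $\epsilon>0$, consider the event
$$|R_1-r|\le\epsilon,\qquad\sum_{j\ge2}e^{p(G_j-G_1)}\le\epsilon. \tag{18}$$
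The sum is at most $\Gamma_1^p\sum_{j\ge2}(\Gamma_j-\Gamma_1)^{-p}$. The last series is finite because $p>1$, and it is independent of $\Gamma_1$. So (18) has positive probability.

By (17), $\sum_ja_j=\Delta_1$ and $\sum_ja_j\xi^\top R_j=\xi^\top\Delta$. On (18), Jensen's inequality and (16) give
$$e^{-p\xi^\top\rho}\le\frac1{\Delta_1}\sum_ja_je^{-p\xi^\top R_j}\le\frac2{\Delta_1}\sum_je^{pG_j}\le\frac4{\Delta_1}e^{pG_1}.$$
Thus $\xi^\top\rho\ge-G_1-C$, while $\xi^\top R_1\le-G_1$ by (16). Subtracting, we obtain
$$\sum_{l'\ge2}|\xi_{l'}|(\rho_{l'}-R_1^{l'})\le C.$$
For small $\epsilon$, this bounds $\xi_2,\dots,\xi_m$ by a constant independent of $\epsilon$. These components are nonpositive, so
$$V_j\le V_j-V_1\le G_j-G_1+\sum_{l'\ge2}|\xi_{l'}|R_1^{l'}\le G_j-G_1+C.$$
By (16), $\sum_{j\ge2}a_j\le C\epsilon$ on (18). On that event, the limit (7) for the forward-start put is therefore within $C\epsilon$ of
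$$\mathsf E[\omega^*Y]+\Delta_1(k-r^l)^+.$$
As $r^l$ ranges over $(0,\rho_l)$, these values cover the interior of (4).

It follows that, for every open interval $O$ meeting (4), $P(\hat Y_n\in O)$ is bounded away from zero along a subsequence. The event that $\hat Y_n\in O$ infinitely often then has positive probability. Each $\hat Y_n$ is symmetric in the first $n$ paths, so the Hewitt–Savage zero-one law makes this probability one. Taking all such $O$ with rational endpoints proves the statement on limit points.

A limit in probability would be an almost sure limit along a subsequence, and hence constant by the same zero-one law. Two intervals $O$ with disjoint closures rule this out. □

**Proof of Theorem 3.** Condition (5) remains true with $h'(w)-d$ in the denominator, uniformly over $d\in[-C,\Lambda]$. If $L=\infty$, this is because $h'(w)/(h'(w)-d)\to1$. If $L<\infty$, then $\kappa=0$ and that ratio is bounded. It follows that $\psi$ eventually decreases to $-\infty$, so every large $w$ is a record. We may take $w_n=2n/M$, and Lemma 8 applies to the full sequence of sample sizes.

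Integrating (5) gives, locally uniformly in $\alpha\in(0,\infty)$,
$$\frac bs\log\frac{h'(\alpha w_n)-\lambda_n}{h'(w_n)-\lambda_n}\to\tau\log\alpha .$$
Consider a limit from Lemma 8, and note that $\omega_{(j)}/w_n\Rightarrow a_j/2$. By (2), $V_j=\tau\log(a_j/2)$ when $a_j>0$. When $a_j=0$, monotonicity gives $V_j\le\tau\log\alpha$ for every $\alpha>0$, which is impossible if $\tau>0$. Thus
$$a_j=2e^{V_j/\tau}\quad\text{if }\tau>0,\qquad a_jV_j=0\quad\text{if }\tau=0.$$
Put $\zeta=\xi+\tau(1+\log2)e_1$. In both cases, $a_j$ minimizes
$$t\mapsto t(\log\Gamma_j+\tau\log t)-t\,\zeta^\top R_j\qquad\text{over }t\ge0. \tag{19}$$

Let $\Phi$ be the objective in (6). It is well defined with values in $(-\infty,\infty]$. For $\tau>0$ its $j$th term is at least $-\tau\Gamma_j^{-1/\tau}$, which is summable, and for $\tau=0$ only finitely many terms are negative. By (17), $a$ is feasible, and $\Phi(a)=\sum_ja_j(\xi^\top R_j+\tau\log2)$ is finite. If $a'$ is feasible with slack $\delta'=\Delta-\sum_ja_j'R_j$, then (19) and (17) give
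$$\Phi(a')-\Phi(a)\ge\zeta^\top(\delta-\delta')=-\xi^\top\delta'\ge0. \tag{20}$$
So $a$ is optimal. For $\tau>0$, strict convexity in (19) gives uniqueness.

For $\tau=0$, put $I=\{j:V_j=0\}$ and $\mathcal N=\{1\}\cup\{l:\xi_l\ne0\}$. Equality in (20) forces $a'$ to be supported on $I$ and to satisfy
$$\sum_{j\in I}a_j'R_j^l=\Delta_l,\qquad l\in\mathcal N. \tag{21}$$
For any fixed finite sets $I'$ and $\mathcal N'$, the vector $(G_j)_{j\in I'}$ has a density and is independent of the $R_j$. Almost surely, it can lie in the column space of $(R_j^l)_{j\in I',\,l\in\mathcal N'}$ only if that matrix has full row rank. There are countably many such pairs of sets, and $G_j=-\sum_{l\in\mathcal N}\xi_lR_j^l$ for $j\in I$. Hence the vectors $(R_j^l)_{l\in\mathcal N}$, $j\in I$, are linearly independent. It follows that $|I|\le m$ and that (21) forces $a'=a$.

Every subsequential limit in Lemma 8 is therefore the unique solution of (6), which proves (7). The assertion about the support was established in the proof of Theorem 2. □

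**Proof of Corollary 2.** The points $(G_j,R_j)$ form a Poisson process with intensity $e^{-y}dy\,F(dr)$. If $R_1\le\rho$, the optimum is $a_1=\Delta_1$, which gives the first term.

If $R_1>\rho$, then $\xi_2<0$, since $\xi_2=0$ would put all the mass on the first point. The inequality constraint therefore binds. Almost surely, the optimum uses two points with marks $r<\rho<r'$, and their weights are fixed by the constraints. They lie on a line $y=u+\beta r$ with $\beta>0$ and with no point of the process above it. Conversely, (20) shows that any such pair is optimal, so there is at most one.

The probability that no point lies above the line is $\exp(-e^{-u}\mathsf E[e^{-\beta R}])$. The change of variables from the two heights to $(u,\beta)$ has Jacobian $r'-r$. By the Mecke formula, the density of the pair of marks with respect to $F\otimes F$ is
$$(r'-r)\int_0^\infty\!\!\int_{-\infty}^\infty e^{-2u-\beta(r+r')}\exp\big(-e^{-u}\mathsf E[e^{-\beta R}]\big)\,du\,d\beta=\pi(r,r').\qquad\square$$

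## Appendix B. Limits of the Multipliers

We use the following result (Rockafellar and Wets 1998, Theorem 7.17, Exercise 7.32, and Theorem 7.33). Let $D_n$ and $D$ be proper, lower semicontinuous, convex functions on a Euclidean space. Suppose that $D$ is finite on a nonempty open set, that $D$ has bounded level sets, and that $D_n\to D$ on a dense set. Then $\min D_n\to\min D$, and any sequence of minimizers of $D_n$ is eventually bounded with all its limit points in $\arg\min D$.

**Proof of Lemma 1.** The vector $c$ is interior to a cone generated by finitely many points of the support of $Z$. This remains true under small perturbations of those points. Almost surely, therefore, $c$ is eventually interior to the cone generated by $Z_1,\dots,Z_n$, so (1) has a strictly positive feasible point.

The feasible set is compact and the objective is lower semicontinuous and strictly convex, so the optimum exists and is unique. Strict feasibility gives a Lagrange multiplier $z_n$ (Rockafellar 1970, Theorem 28.2); if there are several, we take the one of least Euclidean norm. Each $\omega_i$ minimizes $h(w)-wz_n^\top Z_i$ over $w\ge0$. This forces $z_n^\top Z_i<L$ and gives (2). By duality, $z_n$ minimizes $D_n$ and $n^{-1}\sum_ih(\omega_i)=-D_n(z_n)$.

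It remains to verify the hypotheses of the quoted result. We have $h^*(t)\ge t$ and $h^*(0)=0$. Hence $D$ is proper and convex, and it is lower semicontinuous by Fatou's lemma. The strong law gives $D_n\to D$ almost surely on a countable dense set, including at points where $D=\infty$. The function $D$ is finite on the open set of $z=(\lambda',\mu',\theta)$ with all $\theta_l<0$ and $\operatorname{ess\,sup}(\lambda'+\mu'^\top B)<0$.

As $t\to\infty$, $h^*(tx)/t$ increases to $\infty$ for $x>0$ and to $0$ for $x\le0$. For $v\ne0$, the limit of $D(tv)/t$ is therefore $\infty$ if $P(v^\top Z>0)>0$. Otherwise it is $-v^\top c$, which is positive because $c$ is arbitrage-free. Thus $D$ has no direction of recession, and its level sets are bounded. □

**Proof of Lemma 3.** Suppose that $v\ne0$ and $v^\top Z\ge0$ almost surely. The coefficients $v_S$ of $S$ are then nonnegative, and
$$v^\top c=\mathsf E[\omega^*v^\top Z]+v_S^\top\Delta>0.$$
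So $c$ is arbitrage-free.

Let $z=(\lambda',\mu',\theta)$, and suppose first that some $\theta_l>0$. Choose $\kappa'\in(\kappa(h),s_1)$. There are arbitrarily large $w$ with
$$h'(w)\le x_w:=\exp(\kappa'\sqrt{2\log w}).$$
For such $w$ and $t\ge2x_w$, we have $h^*(t)\ge tw-wh'(w)\ge w$. Lemma 2, with $\eta$ small, gives
$$P(z^\top Z\ge2x_w)\ge c_0P(S^l\ge Cx_w)=w^{-\kappa'^2/s_l^2+o(1)}.$$
Since $\kappa'<s_l$, the product of this probability with $w$ is unbounded. Hence $D(z)=\infty$.

Now suppose that $\theta\le0$, and put $z^*=(\lambda,\mu,0)$. The tangent inequality for $h^*$ gives
$$D(z)-D(z^*)\ge(z-z^*)^\top(\mathsf E[\omega^*Z]-c)=-\theta^\top\Delta\ge0.$$
Because $\omega^*>0$, the function $h^*$ is strictly convex near $z^{*\top}Z$. Equality therefore requires $z^\top Z=z^{*\top}Z$ almost surely, and so $z=z^*$. Lemma 1 now gives $z_n\to z^*$. □

## References

Avellaneda, M., R. Buff, C. Friedman, N. Grandchamp, L. Kruk, J. Newman. 2001. Weighted Monte Carlo: A new technique for calibrating asset-pricing models. *Internat. J. Theoret. Appl. Finance* **4** 91–119.

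Ben Arous, G., L. V. Bogachev, S. A. Molchanov. 2005. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132** 579–612.

Csiszár, I. 1984. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12** 768–793.

Derrida, B. 1981. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* **24** 2613–2626.

Dey, S., S. Juneja. 2012. Incorporating fat tails in financial models using entropic divergence measures. arXiv:1203.0643.

Drasin, D., D. F. Shea. 1972. Pólya peaks and the oscillation of positive functions. *Proc. Amer. Math. Soc.* **34** 403–411.

Elices, A., E. Giménez. 2011. Weighted Monte Carlo: Calibrating the smile and preserving martingale condition. arXiv:1102.3541.

Ghosh, S., S. Chaudhuri. 2019. Maximum likelihood under constraints: Degeneracies and random critical points. arXiv:1910.01396.

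Glasserman, P., B. Yu. 2005. Large sample properties of weighted Monte Carlo estimators. *Oper. Res.* **53** 298–312.

Jourdain, B., L. Nguyen. 2001. Minimisation de l'entropie relative par méthode de Monte-Carlo. *C. R. Acad. Sci. Paris Sér. I* **332** 345–350.

Leadbetter, M. R., G. Lindgren, H. Rootzén. 1983. *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

Léonard, C. 2010. Entropic projections and dominating points. *ESAIM Probab. Statist.* **14** 343–381.

Pitman, J., M. Yor. 1997. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25** 855–900.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer, Berlin.

Schennach, S. M. 2007. Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.* **35** 634–672.
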